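# A short proof of posterior contraction for shrinkage priors in logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous shrinkage priors are a common substitute for point-mass priors in sparse regression. Wei and Ghosal (2020) gave conditions under which the resulting posterior in logistic regression is nearly sparse and contracts in the $\mathcal L_2$-norm. We give a short proof of their theorem that uses no tests, sieves or entropy bounds. One application of concavity of the log-likelihood removes all the small coordinates, and the only probabilistic tools are the inequalities of Hoeffding and Markov. Two of the four conditions on the prior are not needed, the eigenvalue condition is weakened, and the constants are explicit. The original proof imposes a sample size restriction that is missing from the statement of the theorem. We show by an example that it cannot be dropped.

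**Keywords:** Concavity; Continuous shrinkage; Contraction rate; Logistic regression; Sparse eigenvalue

## 1. Introduction

In a regression with many predictors, the coefficients can be recovered only under a structural assumption, most often sparsity. A point-mass prior expresses sparsity exactly, but its posterior is a mixture over a very large number of models. The horseshoe (Carvalho et al., 2010), normal-gamma (Griffin and Brown, 2010) and Dirichlet–Laplace (Bhattacharya et al., 2015) priors replace the atom at zero by a sharp peak. This eases computation but complicates the theory. A draw from such a prior has no zero coordinates, while the likelihood can be assumed to be curved only in sparse directions.

For point-mass priors, Jiang (2007) obtained Hellinger rates in generalized linear models. Rates for the coefficients were obtained by Castillo et al. (2015) in linear regression, by Atchadé (2017) in logistic regression, and by Jeong and Ghosal (2021) in generalized linear models. Song and Liang (2017) treated a general class of continuous shrinkage priors in linear regression. Wei and Ghosal (2020, Theorem 2.1) gave the logistic counterpart by combining the prior estimates of Song and Liang with the tests of Atchadé. Their proof truncates the parameter space, divides it into shells, and bounds the packing number of each shell. It then tests against convex hulls of restricted likelihoods by means of the Hellinger transform. We know of no other proof for this class of priors.

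For point-mass priors, tests can be avoided. Castillo et al. (2015) bounded the posterior directly on an event where the score is small. Jeong (2022) did the same in logit models, using the self-concordance of the logistic loss (Bach, 2010), and his argument is the closest to ours. It relies on exact zeros and on a Laplace-type slab whose scale is matched to the size of the score. Neither is available for a general shrinkage prior.

We carry the direct approach over to shrinkage priors. Let $\ell(u)$ be the log-likelihood ratio at displacement $u$ from the truth. Write $u=v+w$, where $v$ is exactly sparse and $w$ collects the small coordinates. Since $v/2$ is the midpoint of $v+w$ and $-w$, concavity gives

$$\ell(v+w)\le 2\ell(v/2)-\ell(-w). \tag{1}$$

The first term involves only an exactly sparse vector. The second is controlled by the lower bound on $\ell$ near zero, which is needed anyway for the denominator of the posterior. The small coordinates therefore require no estimate of their own.

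We have not seen (1) used for this purpose, but the other ingredients are known. Extending a bound from a sphere to its exterior by concavity is standard in M-estimation (Hjort and Pollard, 1993), and Li and Lu (2026) use such radial decay for point-mass posteriors. Our lower bound on the prior mass follows Song and Liang (2017). Discarding a set of small prior mass by Markov's inequality is a standard device (Ghosal and van der Vaart, 2017).

Section 2 states the theorem and compares its hypotheses with the original ones. Section 3 shows that the original statement is false without the sample size restriction used in its proof. Section 4 concludes. The complete proof of the theorem is in the Appendix and does not depend on Section 3.

## 2. Contraction results in logistic regression

We write $a\prec b$ if $a/b\to0$, and $a\asymp b$ if $a/b$ is bounded away from zero and infinity. Limits are taken as $n\to\infty$ with $p=p_n\to\infty$. A vector $v$ is $s$-sparse if $\|v\|_0\le s$.

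Let $X=(x_{ij})$ be a fixed $n\times p$ matrix with rows $X_i^T$ and $|x_{ij}|\le1$. Put $g(x)=\log(1+e^x)$, so that $0<g''\le1/4$. The responses $Z_i\in\{0,1\}$ are independent with $\mathrm P(Z_i=1)=g'(X_i^T\beta)$, and the likelihood is

$$q_{n,\beta}(Z)=\exp\sum_{i=1}^n\{Z_iX_i^T\beta-g(X_i^T\beta)\}.$$

The true vector $\beta_*$ has support $\xi_*$ of size $s_*\ge1$. It satisfies $\|\beta_*\|_\infty<E$, where $E$ is non-decreasing in $n$. Probability and expectation under $\beta_*$ are denoted by $\mathrm P^*$ and $\mathrm E^*$.

Under the prior $\Pi$, the coordinates of $\beta$ are independent with density $\pi_\alpha$, which may depend on $n$. Let $\bar\epsilon_n\downarrow0$ with $n\bar\epsilon_n^2\to\infty$, let $0<a_n<\bar\epsilon_n/p$, and put $m_n=\inf_{|x|\le E}\pi_\alpha(x)$. We assume that

$$\Pi(|\beta_1|>a_n)\le p^{-(1+\mu)}\quad\text{for a constant }\mu>0, \tag{2}$$

$$\log s_*+2\log(1/\bar\epsilon_n)-\log m_n\prec n\bar\epsilon_n^2/s_*. \tag{3}$$

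These are conditions (3) and (5) of Wei and Ghosal (2020). We do not assume their condition (4), on the sum of the inactive coordinates, or their condition (6), on the prior mass outside an interval $[-L_n,L_n]$.

For $\gamma\in\mathbb R^p$, let $W(\gamma)$ be the diagonal matrix with entries $g''(X_i^T\gamma)$. The sparse eigenvalue of the information matrix at $\gamma$ is

$$\lambda(s;\gamma)=\inf\left\{\frac{v^TX^TW(\gamma)Xv}{n\|v\|_2^2}:\ 1\le\|v\|_0\le s\right\}. \tag{4}$$

Taking $v$ to be a coordinate vector shows that $\lambda(s;\gamma)\le1/4$ for $s\ge1$.

Finally, define

$$\ell(u)=\log\frac{q_{n,\beta_*+u}(Z)}{q_{n,\beta_*}(Z)},\qquad N(A)=\int_Ae^{\ell(\beta-\beta_*)}\,\Pi(d\beta).$$

The function $\ell$ is concave and $\ell(0)=0$. By Bayes' formula and Fubini's theorem,

$$\Pi(A\mid Z,X)=\frac{N(A)}{N(\mathbb R^p)},\qquad \mathrm E^*N(A)=\Pi(A). \tag{5}$$

We use the inequality of Hoeffding (1963) in the following form. If the $Y_i$ are independent and centered, and $Y_i$ takes values in an interval of length $c_i$, then $\mathrm P(|\sum_iY_i|>t)\le2\exp(-2t^2/\sum_ic_i^2)$.

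**Theorem 2.1.** *Assume (2) and (3). Fix $L\ge\max\{1,8/\mu\}$ and put*

$$\bar s=\max\{s_*,\,Ln\bar\epsilon_n^2/\log p\},\qquad \epsilon_n=\sqrt{(\bar s\log p)/n}.$$

*Suppose that $\kappa=\kappa_n>0$ satisfies one of the following conditions:*

*(A) $\lambda(\bar s;\beta_*)\ge\kappa$ and $n\ge(16\bar s/\kappa)^2\log p$;*

*(B) $\lambda(\bar s;\beta_*+v)\ge\kappa/2$ for every $\bar s$-sparse $v$ with $\|v\|_2\le8\epsilon_n/\kappa$.*

*Let $M\ge1+16/\kappa$, and define*

$$B_n=\{\beta:\#\{j:|\beta_j|>a_n\}\ge\bar s\},\qquad C_n=\{\beta:\|\beta-\beta_*\|_2>M\epsilon_n\}.$$

*Then, for all large $n$, we have $\epsilon_n=\sqrt L\,\bar\epsilon_n$ and*

$$\mathrm P^*\Big(\Pi(B_n\cup C_n\mid Z,X)>2e^{-n\bar\epsilon_n^2}\Big)\le 3/p. \tag{6}$$

When $\kappa$ is bounded away from zero, $M$ can be taken constant. Then (6) is the conclusion of Wei and Ghosal (2020, Theorem 2.1), with $c_0=1$ and with $3/p$ in place of $7/p$. Two points about their design condition need comment.

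The first concerns their eigenvalue $\kappa_{1,a_n}(s)$. It is the infimum of the quotient in (4) over vectors that have between one and $s$ coordinates exceeding $a_n$ in absolute value. As printed, the weights $W$ are evaluated at the vector over which the infimum is taken. No design satisfies the hypothesis in that form, because along $(t,0,\dots,0)$ the quotient is $n^{-1}\sum_ix_{i1}^2g''(tx_{i1})$, which tends to zero as $t\to\infty$. Their proof uses the weights $W(\beta_*)$, as does Atchadé (2017), and we read the definition in that way.

Every nonzero $\bar s$-sparse vector has a multiple in their set, so $\kappa_{1,a_n}(\bar s)\le\lambda(\bar s;\beta_*)$. Our eigenvalue condition is thus implied by theirs, and it is strictly weaker. Indeed, a vector with a unique largest absolute coordinate has a multiple with exactly one coordinate exceeding $a_n$, and such vectors are dense. Hence $\kappa_{1,a_n}(\bar s)$ equals the smallest eigenvalue of $X^TW(\beta_*)X/n$. It vanishes whenever $p>n$, whereas (4) need not.

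The second point concerns the sample size. In their Appendix, between displays (29) and (30), Wei and Ghosal impose

$$n\ge\big(16\,\bar s\sqrt{\log p}\,/\kappa_{1,a_n}(\bar s)\big)^2, \tag{7}$$

although their theorem does not list this restriction. Under (7), condition (A) holds with $\kappa=\kappa_{1,a_n}(\bar s)$. Theorem 2.1 therefore contains their result under the hypotheses used in its proof, including the constant 16. If the eigenvalue bound is instead assumed for the weights at all sparse perturbations near $\beta_*$, then (B) applies and no sample size restriction is needed.

## 3. An example on the sample size restriction

With the weights $W(\beta_*)$, restriction (7) cannot be removed, and its order cannot be improved. In the example below, all the information about one sparse direction comes from a small fraction of the observations.

**Theorem 3.1.** *Along a sequence of sample sizes, there are designs, priors and true vectors with the following properties. All the hypotheses listed in Theorem 2.1 of Wei and Ghosal (2020) hold with weights $W(\beta_*)$, and yet*

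$$\mathrm E^*\,\Pi(\|\beta-\beta_*\|_2\le M\epsilon_n\mid Z,X)\to0$$

*for all constants $L,M>0$. The ratio $\bar s^2(\log p)/n$ can be made to diverge as slowly as desired.*

**Proof.** Let $p$ and $s$ be powers of two such that $\omega=s^2(\log p)/p\to\infty$ and $\omega\le\log p$. The divergence can be arbitrarily slow, and $s\le\sqrt p$. Throughout, $p$ is large. Put $n=p+p/s$.

Let $H$ be a Hadamard matrix of order $p$, so that its entries are $\pm1$ and $H^TH=pI$. Let $d\in\mathbb R^p$ be the indicator of the first $s$ coordinates, and set

$$X=\frac12\begin{pmatrix}H(I-dd^T/s)\\ \mathbf 1_{p/s}\,d^T\end{pmatrix}.$$

Then $|x_{ij}|\le1$, $X^TX=(p/4)I$ and $\|Xd\|_1=p/2$.

Put $b=s(\log p)/p$. Let $\beta_*$ equal $b$ on the first $s/2$ coordinates, $-b$ on the next $s/2$, and zero elsewhere. Then $d^T\beta_*=0$ and $\|\beta_*\|_2^2=sb^2\le(\log p)^2/\sqrt p$. If the columns of $H$ are multiplied by independent random signs, Hoeffding's inequality gives

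$$\mathrm P(\|H\beta_*\|_\infty>2)\le2p\exp(-2/\|\beta_*\|_2^2)<1.$$

We may therefore choose $H$ so that $\|X\beta_*\|_\infty\le1$. All eigenvalues of $X^TW(\beta_*)X/n$ are then at least $g''(1)/8$.

Take $\bar\epsilon_n^2=\sqrt\omega\,s(\log p)/n$, which tends to zero, passing to a subsequence to make it decreasing. Take $a_n=p^{-2}$ and $E=\mu=1$, and give each coordinate the prior

$$(1-p^{-12})\,\mathrm{Unif}[-a_n,a_n]+p^{-12}\,\mathrm{Unif}[-1,1].$$

Condition (2) is immediate. Condition (3) holds because its left side is $O(\log p)$ and its right side is $\sqrt\omega\log p$. Condition (4) of Wei and Ghosal holds because $\|\beta\|_1\le pa_n\prec\bar\epsilon_n$ with prior probability tending to one. Their condition (6), printed as $-\log\Pi(|\beta_1|>L_n)\prec n\bar\epsilon_n^2$, holds with $L_n=1/2$. The reverse relation, which their truncation argument calls for, holds with $L_n=1$. Also $\bar s=L\sqrt\omega\,s$, so $\bar s^2(\log p)/n\asymp\omega^2$.

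Let $A=\{\beta:\|\beta-\beta_*\|_2\le M\epsilon_n\}$. Since $sb^2/\epsilon_n^2\asymp\sqrt\omega\to\infty$, eventually $M\epsilon_n\le b\sqrt s/4$. A vector in $A$ then differs from $\beta_*$ by $b/2$ or more in at most $s/4$ coordinates. At least $3s/4$ of its first $s$ coordinates thus exceed $b/2>a_n$ in absolute value, and so $\Pi(A)\le2^sp^{-9s}$.

The vector $\beta_*+bd$ has only $s/2$ nonzero coordinates. The cube of half-width $a_n$ around it has prior mass at least $(1-p^{-12})^p(p^{-14})^{s/2}\ge p^{-7s}/2$. On this cube,

$$\|X(\beta-\beta_*)\|_1\le bp/2+npa_n\le s\log p.$$

Each map $x\mapsto Z_ix-g(x)$ is 1-Lipschitz, so the likelihood ratio on the cube is at least $p^{-s}$. Hence $N(\mathbb R^p)\ge p^{-8s}/2$ for every $Z$. By (5),

$$\mathrm E^*\Pi(A\mid Z,X)\le2p^{8s}\,\Pi(A)\le2(2/p)^s\to0.\qquad\square$$

## 4. Conclusion

Contraction under a shrinkage prior in logistic regression follows from two bounds on the log-likelihood ratio: a lower bound on a small $\mathcal L_1$-ball, and an upper bound at exactly sparse vectors. Inequality (1) combines them into an upper bound at nearly sparse vectors. This bound holds at arbitrarily large distances from the truth, so the parameter space need not be truncated or covered.

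The prior needs only a peak at zero and enough density on $[-E,E]$. If curvature is assumed only at the true parameter, a sample size of order $\bar s^2\log p$ is needed for the theorem to hold over all bounded designs.

## Appendix. Proof of Theorem 2.1

Throughout, $n$ is large. By (2), $2(E-a_n)m_n\le p^{-(1+\mu)}$. Since $E$ is bounded away from zero and $a_n\to0$, this gives $m_n\le1/p$. Hence, by (3),

$$s_*\log p\le s_*\log\frac{s_*}{m_n\bar\epsilon_n}\prec n\bar\epsilon_n^2. \tag{8}$$

In particular, $\log p\prec n\bar\epsilon_n^2$, $s_*\le\bar s/2$ and $\epsilon_n=\sqrt L\,\bar\epsilon_n\ge\bar\epsilon_n$.

Put $r=8\epsilon_n/\kappa$. Under (A), an $\bar s$-sparse $v$ with $\|v\|_2\le r$ satisfies $|X_i^Tv|\le\sqrt{\bar s}\,r\le1/2$. Since $|(\log g'')'|=|1-2g'|\le1$, each diagonal entry of $W(\beta_*+v)$ is at least $e^{-1/2}>1/2$ times that of $W(\beta_*)$. Thus (A) implies (B), and we assume (B) from now on. It forces $\kappa\le1/2$.

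**Step 1: two bounds on the likelihood.** The score $G=\nabla\ell(0)$ has coordinates $G_j=\sum_ix_{ij}(Z_i-\mathrm E^*Z_i)$. By Hoeffding's inequality and a union bound, the event

$$\mathcal E=\{\|G\|_\infty\le\sqrt{n\log p}\}$$

has probability at least $1-2/p$. By Taylor's formula, for each $u$ there is a $t\in(0,1)$ such that

$$\ell(u)=G^Tu-\tfrac12u^TX^TW(\beta_*+tu)Xu.$$

On $\mathcal E$, this is at least $-\sqrt{n\log p}\,\|u\|_1-n\|u\|_1^2/8$. As $\log p\prec n\bar\epsilon_n^2$, we obtain

$$\ell(u)\ge-n\bar\epsilon_n^2\qquad\text{whenever }\|u\|_1\le2\bar\epsilon_n. \tag{9}$$

If $v$ is $\bar s$-sparse and $\|v\|_2=r$, then on $\mathcal E$ the same formula and (B) give

$$\ell(v)\le\sqrt{n\bar s\log p}\;r-\kappa nr^2/4=-n\epsilon_nr.$$

By concavity and $\ell(0)=0$, we have $\ell(cv)\le c\,\ell(v)$ for $c\ge1$. Therefore

$$\ell(v)\le-n\epsilon_nr\qquad\text{whenever }\|v\|_0\le\bar s\text{ and }\|v\|_2\ge r. \tag{10}$$

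**Step 2: the denominator.** Consider the box on which $|\beta_j|\le a_n$ for $j\notin\xi_*$ and $|\beta_j-\beta_{*j}|\le\bar\epsilon_n/s_*$ for $j\in\xi_*$. Each interval of the second kind meets $[-E,E]$ in length at least $\bar\epsilon_n/s_*$. By (2) and (8), the box has prior mass at least

$$(1-p^{-\mu})(m_n\bar\epsilon_n/s_*)^{s_*}\ge e^{-n\bar\epsilon_n^2}.$$

On the box, $\|\beta-\beta_*\|_1\le2\bar\epsilon_n$. So (9) gives

$$N(\mathbb R^p)\ge e^{-2n\bar\epsilon_n^2}\quad\text{on }\mathcal E. \tag{11}$$

**Step 3: vectors with many large coordinates.** Let $k=\lceil\bar s/2\rceil$ and $B_n'=\{\beta:\#\{j:|\beta_j|>a_n\}\ge k\}$, so that $B_n\subset B_n'$. By (2) and $L\ge8/\mu$,

$$\Pi(B_n')\le\binom pk p^{-(1+\mu)k}\le p^{-\mu\bar s/2}\le e^{-4n\bar\epsilon_n^2}.$$

By (5) and Markov's inequality,

$$\mathrm P^*\big(N(B_n')>e^{-3n\bar\epsilon_n^2}\big)\le e^{-n\bar\epsilon_n^2}\le1/p. \tag{12}$$

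**Step 4: distant vectors with few large coordinates.** Let $\beta\in C_n\setminus B_n'$. Write $\beta-\beta_*=v+w$, where $v$ is the restriction of $\beta-\beta_*$ to $\xi_*\cup\{j:|\beta_j|>a_n\}$. Then

$$\|v\|_0\le s_*+\bar s/2\le\bar s,\qquad\|w\|_1\le pa_n<\bar\epsilon_n,\qquad\|v\|_2\ge(M-1)\epsilon_n\ge2r.$$

On $\mathcal E$, we apply (10) to $v/2$ and (9) to $-w$. By (1),

$$\ell(\beta-\beta_*)\le2\ell(v/2)-\ell(-w)\le-16n\epsilon_n^2/\kappa+n\bar\epsilon_n^2\le-3n\bar\epsilon_n^2.$$

Since $\Pi$ is a probability measure,

$$N(C_n\setminus B_n')\le e^{-3n\bar\epsilon_n^2}\quad\text{on }\mathcal E. \tag{13}$$

By (11)–(13), with probability at least $1-3/p$,

$$\Pi(B_n\cup C_n\mid Z,X)\le\frac{N(B_n')+N(C_n\setminus B_n')}{N(\mathbb R^p)}\le2e^{-n\bar\epsilon_n^2}.\qquad\square$$
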